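\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage[centering]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\adj}{\operatorname{adj}}

\title[A four-shift theorem for matrix polynomials]{A four-shift theorem for the Herglotz-Nevanlinna stability criterion for matrix polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Herglotz-Nevanlinna criterion for the Hurwitz stability of a monic matrix polynomial $F(z)$ assumes that an associated rational matrix function is self-adjoint. To obtain a decay rate, one has to apply the criterion to a shift $F(z+\alpha)$. We prove that if the assumption holds for four real values of $\alpha$, then $F$ is unitarily similar to a real diagonal polynomial, whatever its size and degree. An analogue holds for column reduced polynomials. The number four is sharp: for every size $p\geq2$, every degree $n\geq6$ and any three real shifts, we construct an irreducible real polynomial that passes the test at all three.

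We then allow a new basis for each shift. Suppose that $p,n\geq2$, that the zeros of $F$ are simple and that any $p$ of its latent vectors are independent. Then the test succeeds for at most $2p(n-1)$ shifts, unless $F$ is similar to a Hermitian quadratic or to a Hermitian cubic with a scalar coefficient of $z^2$. In these two cases it succeeds for all large shifts.
\end{abstract}

\maketitle

\section{Introduction}

We write $\C$ and $\R$ for the complex and real fields and $I_p$ for the $p\times p$ identity matrix. The conjugate transpose of a matrix $A$ is $A^*$, the relation $A\succ0$ means that $A$ is positive definite, and $[A,B]:=AB-BA$. For a rational matrix function $R$ put $R^\vee(z):=R(\bar z)^*$, and call $R$ \emph{self-adjoint} if $R^\vee=R$. A \emph{Herglotz-Nevanlinna function} is a matrix function that is holomorphic in the open upper half-plane and has a nonnegative definite imaginary part there.

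Consider a $p\times p$ matrix polynomial
\begin{equation}\label{EqF}
F(z)=\sum_{k=0}^nA_kz^{n-k}=F_e(z^2)+zF_o(z^2)
\end{equation}
of degree $n$, with even part $F_e$ and odd part $F_o$. It is \emph{monic} if $A_0=I_p$ and \emph{regular} if $\det F\not\equiv0$. The \emph{zeros} of $F$ are those of $\det F$, and a \emph{latent vector} at a zero $\lambda$ is a nonzero vector in $\ker F(\lambda)$. A regular $F$ is \emph{Hurwitz stable} if all its zeros have negative real parts. For monic $F$ we set
\[
R_F(z):=\begin{cases}-F_o(z)F_e(z)^{-1},& n\text{ even},\\ -F_e(z)\,(zF_o(z))^{-1},& n\text{ odd}.\end{cases}
\]
Zhan extended a classical test for real polynomials \cite[Chapter XV]{Gan} as follows.

\begin{theorem*}[\textit{Stability criterion via Herglotz-Nevanlinna functions}] \cite[Theorems 3.6 and 3.7]{Z}
Let $F$ be monic and let $R_F$ be self-adjoint. Then $F$ is Hurwitz stable if and only if $R_F$ is a Herglotz-Nevanlinna function, $F_e$ and $F_o$ are right coprime, and
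\begin{enumerate}
\item[(a)] for even $n$, the zeros of $F_e$ are negative real and $F_o$ is regular;
\item[(b)] for odd $n$, the zeros of $F_o$ are negative real and $\det F_e(0)\neq0$.
\end{enumerate}
\end{theorem*}

The self-adjointness of $R_F$ is common to this line of work. It is the assumption of Hermitian Markov parameters in the Hankel test of Zhan and Dyachenko \cite{ZD}, and it holds for the Hurwitz-type polynomials of Choque-Rivero \cite{CR1,CR2}. Recently Zhan, Ni, Ke and Hu \cite{ZNKH} have treated non-monic polynomials and zeros on the imaginary axis, again assuming Hermitian Markov parameters.

A scalar criterion gives more than stability. If $F(z+\alpha)$ is Hurwitz stable, then all solutions of $F(\frac{d}{dt})y=0$ are $O(e^{\alpha t})$ as $t\to+\infty$. Real shifts of a real polynomial are real, so bisection in $\alpha$ finds the exact decay rate. Our purpose is to determine how much of this survives for matrices. The papers above work with one half-plane, and we know of no earlier result on the behaviour of their hypothesis under shifts.

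We use a setting that includes the non-monic case. Let $d_j$ be the degree of the $j$th column of $F$, and let $\xi_j$ be the leading coefficient of that column. The polynomial $F$ is \emph{column reduced} if $\xi_1,\ldots,\xi_p$ are linearly independent. Following \cite{ZNKH}, split $F=F_++F_-$, where the $j$th column of $F_+$ collects the powers $z^k$ with $k\equiv d_j\pmod 2$. Then $F_+$ is regular, and the Markov parameters of \cite{ZNKH} are, up to sign, Laurent coefficients of $F_-F_+^{-1}$ at infinity. For monic $F$ one has $F_-(z)F_+(z)^{-1}=-zR_F(z^2)$.

\begin{definition}
Let $F$ be column reduced, let $\alpha\in\R$ and put $G(z):=F(z+\alpha)$. The shift $\alpha$ is \emph{admissible} for $F$ if $G_-G_+^{-1}$ is self-adjoint. It is \emph{certified} if, in addition, $G$ is Hurwitz stable.
\end{definition}

For monic $F$, then, the criterion can be applied at the admissible shifts, and its answer is positive at the certified ones. Our first result says that four applications are possible only when the system splits into scalar equations.

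\begin{theorem}[\textit{Four-shift theorem}]\label{ThmFour}
Let $F$ be a column reduced $p\times p$ matrix polynomial with four distinct admissible shifts. Then every real shift is admissible, and
\[
F(z)=U\diag[f_1(z),\ldots,f_p(z)]\,C,
\]
where $U$ is unitary, $C$ is constant and nonsingular, and $f_1,\ldots,f_p$ are real scalar polynomials. If $F$ is monic, its coefficients are commuting Hermitian matrices, and one may take $C=U^*$.
\end{theorem}

The constant four depends on neither $p$ nor $n$. It cannot be lowered, even if the shifts are prescribed and all the tests are required to succeed. Call $F$ \emph{irreducible} if its coefficients have no common invariant subspace other than $\{0\}$ and $\C^p$.

\begin{theorem}\label{ThmThree}
Let $p\geq2$ and $n\geq6$, and let $\alpha_1,\alpha_2,\alpha_3$ be distinct real numbers. There is an irreducible monic $p\times p$ matrix polynomial of degree $n$, with real coefficients, for which $\alpha_1,\alpha_2,\alpha_3$ are certified and no other shift is admissible.
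\end{theorem}

Self-adjointness depends on the basis, so one may hope to escape Theorem~\ref{ThmFour} by changing the basis along with the shift. For monic $F$, call $\alpha$ \emph{certifiable} if it is certified for $TF(z)T^{-1}$ with some nonsingular $T$, which may depend on $\alpha$. We say that a monic $F$ is \emph{in general position} if it has $np$ distinct zeros and the latent vectors at any $p$ of these zeros are linearly independent. This is a generic condition (see Remark~\ref{RemGeneric}). Under it, a change of basis gives infinitely many shifts for exactly two families.

\begin{theorem}\label{ThmBasis}
Let $p,n\geq2$ and let $F$ be a monic $p\times p$ matrix polynomial of degree $n$ in general position. The following statements are equivalent:
\begin{enumerate}
\item[(a)] more than $2p(n-1)$ shifts are certifiable;
\item[(b)] all sufficiently large shifts are certifiable;
\item[(c)] $F$ is similar, by a constant matrix, to
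\[
z^2I_p+zA_1+A_2\qquad\text{or}\qquad z^3I_p+az^2I_p+zA_2+A_3,
\]
where $a\in\R$ and the matrices $A_k$ are Hermitian.
\end{enumerate}
In particular, if $n\geq4$, then at most $2p(n-1)$ shifts are certifiable.
\end{theorem}

Both families are familiar. The first contains the damped vibrating systems \cite[Chapter 13]{GLR}, and the second contains the finite-dimensional Moore-Gibson-Thompson equations \cite{KLM}. The main content of Theorem~\ref{ThmBasis} is that there are no others in general position. We do not claim that the bound $2p(n-1)$ is optimal.

The paper is arranged as follows. Section~\ref{SecFour} expresses admissibility as the vanishing of one polynomial on a line and proves Theorem~\ref{ThmFour}. Section~\ref{SecThree} contains the construction for Theorem~\ref{ThmThree}. In Section~\ref{SecBasis} we prove Theorem~\ref{ThmBasis} and discuss its hypothesis.

\section{Proof of the four-shift theorem}\label{SecFour}

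For a column reduced $F$ put $J:=\diag[(-1)^{d_1},\ldots,(-1)^{d_p}]$ and
\[
\B_F(u,v):=F^\vee(u)F(v)-JF^\vee(v)F(u)J .
\]
If $F$ is monic, then $J=\pm I_p$, and $\B_F(u,v)=F^\vee(u)F(v)-F^\vee(v)F(u)$. For monic $F$ and $\alpha=0$, the identity in the next lemma is the one through which the Bezoutians of Lerer and Tismenetsky \cite{LT} enter the proof of \cite[Theorem 3.5]{ZD}.

\begin{lemma}\label{LemLine}
A real number $\alpha$ is admissible for $F$ if and only if $\B_F$ vanishes on the line $u+v=2\alpha$.
\end{lemma}

\begin{proof}
The polynomial $G(z):=F(z+\alpha)$ has the same column degrees as $F$, and $G(-z)J=G_+(z)-G_-(z)$. Hence
\begin{align*}
\B_F(\alpha+z,\alpha-z)J&=(G_+^\vee+G_-^\vee)(G_+-G_-)-(G_+^\vee-G_-^\vee)(G_++G_-)\\
&=2\,(G_-^\vee G_+-G_+^\vee G_-).
\end{align*}
The last expression vanishes exactly when $G_-G_+^{-1}$ is self-adjoint.
\end{proof}

In particular, $\alpha$ is admissible for a monic $F$ if and only if $F(z)^*F(z)=F(\bar z)^*F(\bar z)$ on the line $\operatorname{Re}z=\alpha$.

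The number four comes from the following form of a lemma of Haj\'os \cite{Haj}. The \emph{top part} of a nonzero polynomial in $u,v$ is its nonzero homogeneous part of highest degree.

\begin{lemma}\label{LemSparse}
Let $b(u,v)$ be a nonzero polynomial, with scalar or matrix coefficients, that vanishes on four distinct lines $u+v=\mathrm{const}$. Then its top part contains at least five monomials.
\end{lemma}

\begin{proof}
The polynomial $b$ is divisible by four factors $u+v-\mathrm{const}$. So its top part $\sum_kc_ku^{m_k}v^{d-m_k}$, in which the $m_k$ are distinct, is divisible by $(u+v)^4$. Applying $(u\partial_u)^j$ and evaluating at $(u,v)=(-1,1)$ gives
\[
\sum_k(-1)^{m_k}m_k^j\,c_k=0,\qquad j=0,1,2,3.
\]
With at most four terms, this Vandermonde system would force all $c_k$ to vanish.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmFour} for monic $F$]
Call a matrix \emph{central} if it is Hermitian and commutes with all $A_k$. It then commutes with all $A_k^*$ as well. We have to show that every $A_k$ is central. Suppose not, and let $m\geq1$ be the least index for which $H:=A_m$ is not central.

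The monic polynomial $f(z):=\sum_{k<m}A_kz^{n-k}$ has central coefficients. For large $|z|$ expand
\[
G(z):=f(z)^{-1}F(z)=I_p+Hz^{-m}+\sum_{k>m}G_kz^{-k},
\]
and put $\Phi(u,v):=G^\vee(u)G(v)-G^\vee(v)G(u)$. Then
\[
\B_F=f(u)f(v)\,\Phi,\qquad [H,\B_F]=f(u)f(v)\,[H,\Phi].
\]
Regard $\Phi$ and $[H,\Phi]$ as power series in $u^{-1},v^{-1}$, and give $u^{-j}v^{-k}$ the \emph{order} $j+k$. Since $f$ is monic, multiplying the lowest-order part of either series by $(uv)^n$ gives the top part of $\B_F$ or of $[H,\B_F]$, respectively. Both polynomials vanish on four lines by Lemma~\ref{LemLine}. Therefore Lemma~\ref{LemSparse} yields:
\begin{itemize}
\item[$(*)$] if $\Phi$ or $[H,\Phi]$ is nonzero, then its nonzero part of lowest order has at least five monomials.
\end{itemize}

The series $\Phi$ has no terms of order less than $m$, and its part of order $m$ is $(H^*-H)(u^{-m}-v^{-m})$. By $(*)$, $H$ is Hermitian. As $H$ is not central, it does not commute with $F$. Thus $X(z):=[H,G(z)]$ is nonzero. Let $X_lz^{-l}$ be its first nonzero term, so that
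\[
l>m,\qquad X_l=[H,G_l]\neq0.
\]
Put $Z:=[H,G^\vee]=-X^\vee=Z_lz^{-l}+\cdots$ and $Y:=X-Z=\sum_kY_kz^{-k}$. The Leibniz rule gives
\begin{align*}
[H,\Phi]&=Z(u)G(v)+G^\vee(u)X(v)-Z(v)G(u)-G^\vee(v)X(u)\\
&=Y(v)-Y(u)+(HX_l-Z_lH)\left(u^{-m}v^{-l}-u^{-l}v^{-m}\right)+\cdots,
\end{align*}
where the omitted terms have order greater than $m+l$. Every homogeneous part of order at most $m+l$ has at most four monomials. By $(*)$, all these parts vanish.

From the part of order $l$ we get $Z_l=X_l$. Since $0<m<l$, the four monomials of order $m+l$ are distinct, and we then get $[H,X_l]=0$. Hence $[H,[H,G_l]]=0$, so that
\[
e^{\mathrm i\theta H}G_le^{-\mathrm i\theta H}=G_l+\mathrm i\theta X_l,\qquad\theta\in\R.
\]
The left-hand side is bounded because $H$ is Hermitian. Thus $X_l=0$, a contradiction.

The coefficients of $F$ are therefore commuting Hermitian matrices. One unitary matrix diagonalizes all of them, and $\B_F=0$.
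\end{proof}

\begin{remark}
Up to the final diagonalization, this proof works unchanged for bounded operators on a Hilbert space. If $F$ is a monic operator polynomial and $\B_F$ vanishes on four lines $u+v=\mathrm{const}$, then the coefficients of $F$ are commuting self-adjoint operators.
\end{remark}

\begin{proof}[Proof of Theorem \ref{ThmFour} in general]
We reduce $F$ to a direct sum of monic polynomials. Let $U$ be unitary, and let $C$ be a nonsingular matrix that commutes with $J$ and is such that $FC$ has the same column degrees as $F$. Then $\B_{UFC}=C^*\B_FC$, so we may replace $F$ by $UFC$.

Write $\varepsilon_{ij}:=(-1)^{d_i+d_j}$. The $(i,j)$ entry of $\B_F$ is
\begin{equation}\label{EqEntry}
\sum_{k=1}^p\Big((F_{ki})^\vee(u)F_{kj}(v)-\varepsilon_{ij}(F_{ki})^\vee(v)F_{kj}(u)\Big).
\end{equation}
It has degree at most $d_i+d_j$, and its part of that degree is $\xi_i^*\xi_j\,(u^{d_i}v^{d_j}-\varepsilon_{ij}u^{d_j}v^{d_i})$. By Lemma~\ref{LemSparse}, $\xi_i^*\xi_j=0$ whenever $d_i\neq d_j$. Orthonormalize the leading coefficients within each group of columns of equal degree, and multiply $F$ on the left by a unitary matrix. We may then assume that $\xi_1,\ldots,\xi_p$ is the standard basis.

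Next, subtract from the $j$th column constant multiples of the columns whose degrees are lower and of the same parity, taking them in order of decreasing degree. In this way we arrange that
\begin{equation}\label{EqNormal}
F_{ij}\text{ has no term }z^{d_i}\quad\text{if } d_i<d_j\text{ and }\varepsilon_{ij}=1.
\end{equation}

We claim that now $F_{ij}=0$ whenever $d_i\neq d_j$. Otherwise choose a pair with $d_i\ne d_j$ and $F_{ij}\neq0$ for which $t:=d_j-\deg F_{ij}\geq1$ is least. Let $a\neq0$ be the coefficient of $z^{d_j-t}$ in $F_{ij}$, and let $b$ be that of $z^{d_i-t}$ in $F_{ji}$. For $k\neq i,j$, the degree $d_k$ differs from $d_i$ or from $d_j$, and hence
\[
\deg F_{ki}+\deg F_{kj}\leq d_i+d_j-t-1 .
\]
So \eqref{EqEntry} has degree at most $d_i+d_j-t$, and its part of that degree is
\[
a\left(u^{d_i}v^{d_j-t}-\varepsilon_{ij}u^{d_j-t}v^{d_i}\right)+\bar b\left(u^{d_i-t}v^{d_j}-\varepsilon_{ij}u^{d_j}v^{d_i-t}\right).
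\]
The first monomial differs from the last two. It coincides with the second only if $d_j-t=d_i$, and then $\varepsilon_{ij}=-1$ by \eqref{EqNormal}. Thus the expression is nonzero and has at most four monomials, contrary to Lemma~\ref{LemSparse}.

After a permutation of the indices, $F$ is a direct sum of monic polynomials. Each summand has four admissible shifts, and the monic case completes the proof.
\end{proof}

\begin{corollary}\label{CorCount}
Let $F$ be monic of degree $n$, and suppose that its coefficients are not commuting Hermitian matrices. Then $F$ has at most $\min\{3,n-1\}$ admissible shifts.
\end{corollary}

\begin{proof}
By Theorem~\ref{ThmFour} there are at most three, and so $\B_F\neq0$. The polynomial $\B_F$ has degree at most $n$ in $u$. It is divisible by $u-v$, and by $u+v-2\alpha$ for every admissible $\alpha$.
\end{proof}

\section{Construction of polynomials with three certified shifts}\label{SecThree}

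For scalar polynomials $f,g$ write
\[
(f\wedge g)(u,v):=f(u)g(v)-g(u)f(v).
\]
The first lemma turns an identity between four scalar polynomials into a matrix polynomial of any size.

\begin{lemma}\label{LemLift}
Let $a,b,c,q$ be real polynomials, where $a$ is monic and has higher degree than the other three. Let $E$ be a real orthogonal projection and $X$ a real symmetric matrix, both of size $p\times p$. For $\eta\in\R$, the monic polynomial
\begin{equation}\label{EqLift}
F(z):=a(z)I_p+\eta\,c(z)E+\eta\,b(z)X+\eta^2q(z)(I_p-E)X
\end{equation}
satisfies $\B_F=\eta^2\,(a\wedge q+b\wedge c)\,[X,E]$.
\end{lemma}

\begin{proof}
We have $F=M+\eta NX$ and $F^\vee=M+\eta XN$, where
\[
M:=aI_p+\eta cE,\qquad N:=bI_p+\eta q(I_p-E).
\]
All values of $M$ and $N$ commute with one another. Therefore $\B_F=\eta[\Delta,X]$ with $\Delta:=M(u)N(v)-M(v)N(u)$. On $\ker E$, the matrix $\Delta$ is the scalar $a\wedge b+\eta\,a\wedge q$. On the range of $E$, it is the scalar $a\wedge b-\eta\,b\wedge c$. Hence $\Delta$ differs from $-\eta\,(a\wedge q+b\wedge c)E$ by a scalar matrix, and the formula follows.
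\end{proof}

For $h,g\in\R$ put $\kappa(z):=z^4-hz^2-gz$. Expanding the left-hand side shows that
\begin{equation}\label{EqOmega}
\omega:=(u-v)\big((u+v)^3-h(u+v)-g\big)=\kappa\wedge1+2z^3\wedge z .
\end{equation}
This already gives three admissible shifts in degree four, the least degree allowed by Corollary~\ref{CorCount}.

\begin{example}
Take $h=4$ and $g=0$. The polynomial
\[
F(z):=\begin{bmatrix}z^4-4z^2&2z^3+1\\2z^3&z^4-4z^2+z\end{bmatrix}
\quad\text{has}\quad
\B_F=\omega\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
Its admissible shifts are $-1$, $0$ and $1$. Since $\det F(0)=0$, the first two are not certified.
\end{example}

To certify all three shifts, we need a multiple of $\omega$ that has the form $a\wedge q+b\wedge c$ with a stable polynomial $a$.

\begin{lemma}\label{LemSextic}
There are real polynomials $a,b,c,q$ of degrees $6,5,3,2$, whose coefficients are polynomials in $(h,g)$, such that
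\begin{enumerate}
\item[(i)] $a\wedge q+b\wedge c$ is divisible by $\omega$ for all $h,g\in\R$;
\item[(ii)] $a$ is monic, and it is Hurwitz stable when $h=g=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\tau:=1-h+g$ and
\begin{gather*}
\ell:=z+1,\qquad q:=z^2+z+2,\qquad r:=2zq+\tau\ell,\\
\mu:=3-3z+\tfrac h2\ell,\qquad \nu:=2z^3\ell+6z-6+g\ell+4h,\\
P:=z^3q+\tau\mu,\qquad Q:=\kappa q+\tau\nu .
\end{gather*}
We claim that
\begin{equation}\label{EqKey}
Q\wedge q+P\wedge r=\omega\cdot\big(q(u)q(v)+\tau\ell(u)\ell(v)+4\tau\big).
\end{equation}
Use \eqref{EqOmega} and the rule $f(u)f(v)\,(f_1\wedge f_2)=(ff_1)\wedge(ff_2)$. Each side of \eqref{EqKey} then takes the form $(\kappa q)\wedge q+2(z^3q)\wedge(zq)+\tau\Omega$, where
\begin{align*}
\Omega&=\nu\wedge q+(z^3q)\wedge\ell+\mu\wedge r&&\text{on the left},\\
\Omega&=(\kappa\ell)\wedge\ell+2(z^3\ell)\wedge(z\ell)+4\omega&&\text{on the right}.
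\end{align*}
With $e_{jk}:=z^j\wedge z^k$, both expressions expand to
\begin{multline*}
e_{51}+e_{50}+2e_{42}+3e_{41}+5e_{40}+2e_{32}+(10-h)e_{31}-he_{30}\\
-(h+g)e_{21}-(5h+g)e_{20}-5ge_{10}.
\end{multline*}
This proves \eqref{EqKey}. Now set
\[
a:=Q+6P+15r,\qquad b:=P+15q,\qquad c:=r-6q.
\]
These polynomials have the required degrees, $a$ is monic, and $a\wedge q+b\wedge c=Q\wedge q+P\wedge r$. So (i) holds.

For $h=g=0$ we find
\begin{align*}
a(z)&=z^6+7z^5+10z^4+44z^3+30z^2+63z+27\\
&=z^3\,(y^3+7y^2+y+2),\qquad\text{where } y:=z+3/z .
\end{align*}
The cubic in $y$ is Hurwitz stable, since its coefficients are positive and $7\cdot1>2$. Moreover, $a(0)\neq0$ and $\operatorname{Re}y=(1+3|z|^{-2})\operatorname{Re}z$. This gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmThree}]
A real translation of $z$ reduces the problem to the case $\alpha_1+\alpha_2+\alpha_3=0$. For $\eta>0$ define $h$ and $g$ by
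\[
t^3-ht-g=\prod_{j=1}^3(t-2\eta\alpha_j).
\]
Take $a,b,c,q$ from Lemma~\ref{LemSextic}. Let $X:=\diag[1,\ldots,p]$, let $E$ be the projection whose entries all equal $1/p$, and define $F_\eta$ by \eqref{EqLift}. By Lemmas \ref{LemLine}, \ref{LemLift} and \ref{LemSextic}, the three shifts $\eta\alpha_j$ are admissible for $F_\eta$.

As $\eta\to0$, the numbers $h$ and $g$ tend to zero. Hence $F_\eta$ tends coefficientwise to $a_0I_p$, where $a_0$ is the Hurwitz stable polynomial in Lemma~\ref{LemSextic}(ii). The zeros of a monic matrix polynomial depend continuously on its coefficients. So we can fix $\eta>0$ such that all zeros of $F_\eta$ have real parts less than $\min_j\eta\alpha_j$. Choose a real $\beta<\min_j\alpha_j$ and put
\[
F(z):=\eta^{-6}(z-\beta)^{n-6}F_\eta(\eta z).
\]
This polynomial is real and monic of degree $n$. Its $\B_F(u,v)$ is a scalar polynomial multiple of $\B_{F_\eta}(\eta u,\eta v)$. Thus all three $\alpha_j$ are certified for $F$.

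A subspace that is invariant under the coefficients of $F$ is invariant under all values of $F_\eta$. Since $a,b,c,q$ are linearly independent, \eqref{EqLift} shows that it is invariant under $X$ and $E$. Invariance under $X$ makes it a coordinate subspace, and invariance under $E$ then makes it $\{0\}$ or $\C^p$. So $F$ is irreducible. By Theorem~\ref{ThmFour}, it has no fourth admissible shift.
\end{proof}

The least degree in which an irreducible monic polynomial of size $p\geq2$ can have three certified shifts thus lies between four and six. We do not determine it here.

\section{Stability tests with changes of basis}\label{SecBasis}

Let $F$ be monic, let $T$ be nonsingular and put $W:=T^*T$. By Lemma~\ref{LemLine}, a shift $\alpha$ is admissible for $TFT^{-1}$ if and only if
\begin{equation}\label{EqWeight}
F^\vee(u)WF(v)=F^\vee(v)WF(u)\qquad\text{whenever }u+v=2\alpha .
\end{equation}
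So $\alpha$ is certifiable exactly when $F(z+\alpha)$ is Hurwitz stable and \eqref{EqWeight} holds for some $W\succ0$. We shall also need the Hankel form of the stability criterion.

\begin{theorem*}[\textit{Stability criterion via Markov parameters}] \cite[Theorem 4.4]{ZD}
Let $F$ be monic of degree $n$, and let $R_F(z)=-\sum_{k\geq0}(-1)^k\mathbf s_kz^{-k-1}$ be self-adjoint, so that all $\mathbf s_k$ are Hermitian. Then $F$ is Hurwitz stable if and only if
\[
[\mathbf s_{j+k}]_{j,k=0}^{\lfloor(n-1)/2\rfloor}\succ0\qquad\text{and}\qquad[\mathbf s_{j+k+1}]_{j,k=0}^{\lfloor n/2\rfloor-1}\succ0 .
\]
\end{theorem*}

In the next two lemmas, $F$ satisfies the assumptions of Theorem~\ref{ThmBasis} and statement (a) of that theorem. Choose a latent vector $x_\lambda$ at each zero $\lambda$, and fix distinct zeros $\lambda_0,\lambda_1,\ldots,\lambda_p$. After a similarity and a rescaling of these vectors, we may assume that
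\begin{equation}\label{EqFrame}
[x_{\lambda_1},\ldots,x_{\lambda_p}]=I_p,\qquad x_{\lambda_0}=[1,\ldots,1]^{\rm T}.
\end{equation}
Introduce the vector polynomials
\[
y_\lambda(s):=\frac{F(s-\lambda)x_\lambda}{s-2\lambda}=s^{n-1}x_\lambda+\cdots .
\]
None of them vanishes at any point. Indeed, a zero of $y_\lambda$ at $s\neq2\lambda$ would make $x_\lambda$ a latent vector at the second zero $s-\lambda$ of $F$. A zero at $s=2\lambda$ would make $\lambda$ a multiple zero of $\det F$.

\begin{lemma}\label{LemD}
There are a monic $p\times p$ matrix polynomial $D$ and monic scalar polynomials $g_\lambda$ of a common degree $k\leq1$ such that $\deg D=n-1+k$ and
\begin{equation}\label{EqD}
D(s)x_\lambda=g_\lambda(s)\,y_\lambda(s)\qquad\text{for every zero }\lambda\text{ of }F.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Sigma$ be the set of numbers $s=2\alpha$ with $\alpha$ certifiable, and let $W_s$ be a corresponding matrix in \eqref{EqWeight}. For $s\in\Sigma$, put $u=\lambda$ in \eqref{EqWeight} and apply both sides to $x_\lambda$. Since $\operatorname{Re}\lambda<s/2$, we may divide by $s-2\lambda$ and obtain
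\[
F^\vee(\lambda)\,W_s\,y_\lambda(s)=0 .
\]
The kernel of $F^\vee(\lambda)=F(\bar\lambda)^*$ has dimension at most one. Hence, for $s,s'\in\Sigma$, the single matrix $W_{s'}^{-1}W_s$ maps every $y_\lambda(s)$ to a nonzero multiple of $y_\lambda(s')$.

The matrix polynomial $Y(s):=[y_{\lambda_1}(s),\ldots,y_{\lambda_p}(s)]$ is monic. For a zero $\mu\notin\{\lambda_1,\ldots,\lambda_p\}$, let $\delta_{\mu,i}(s)$ be the determinant of $Y(s)$ with its $i$th column replaced by $y_\mu(s)$. This polynomial has degree $p(n-1)$. Its leading coefficient is the $i$th entry $x_{\mu,i}$ of $x_\mu$, which is nonzero by general position.

Consider the two products $\delta_{\mu,i}\delta_{\lambda_0,j}$ and $\delta_{\mu,j}\delta_{\lambda_0,i}$. If all the vectors $y_\lambda$ are multiplied by one nonsingular matrix and are rescaled individually, both products acquire the same nonzero factor. So some nontrivial linear combination of the two products vanishes on $\Sigma$. Its degree is at most $2p(n-1)$, and by (a) it vanishes identically. Comparing leading coefficients, we get
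\[
x_{\mu,j}\,\delta_{\mu,i}\,\delta_{\lambda_0,j}=x_{\mu,i}\,\delta_{\mu,j}\,\delta_{\lambda_0,i},\qquad i,j=1,\ldots,p.
\]
Thus the vector $[\delta_{\mu,i}]_{i=1}^p=(\adj Y)\,y_\mu$ is proportional, over the field of rational functions, to $[\delta_{\lambda_0,i}\,x_{\mu,i}]_{i=1}^p$. It follows that the monic matrix polynomial
\[
Y(s)\diag[\delta_{\lambda_0,1}(s),\ldots,\delta_{\lambda_0,p}(s)]
\]
maps $x_\mu$ to a multiple of $y_\mu(s)$ by a rational function. It evidently does the same for $\lambda_1,\ldots,\lambda_p$.

Divide this polynomial by the monic greatest common divisor of its entries, and call the result $D$. Then $D$ is monic, $D(s)$ is never the zero matrix, and \eqref{EqD} holds with rational functions $g_\lambda$. Since $y_\lambda$ has no zeros, $g_\lambda$ is a polynomial. It is monic of degree $k:=\deg D-n+1$.

It remains to bound $k$. At any point $s_0$, fewer than $p$ of the $g_\lambda$ vanish, because otherwise $D(s_0)$ would annihilate a basis. The corresponding vectors $x_\lambda$ are therefore independent. Completing them to a basis, we see from \eqref{EqD} that $\det D$ vanishes at $s_0$ to at least the same order as $\prod_\lambda g_\lambda$. So this product divides $\det D$, and
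\[
npk\leq p\,(n-1+k).
\]
As $n\geq2$, this means that $k\leq1$.
\end{proof}

\begin{lemma}\label{LemDegree}
Either $n=2$, or $n=3$ and $A_1$ is a scalar matrix.
\end{lemma}

\begin{proof}
The $np$ vectors with blocks $x_\lambda,\lambda x_\lambda,\ldots,\lambda^{n-1}x_\lambda$ are eigenvectors of the block companion matrix of $F$ for distinct eigenvalues, so they form a basis of $\C^{np}$. Consequently:
\begin{itemize}
\item[$(**)$] if a matrix polynomial $M(u,v)$ has degree less than $n$ in $v$, and $M(u,\lambda)x_\lambda\equiv0$ for all zeros $\lambda$ of $F$, then $M=0$.
\end{itemize}
The substitution $s=u+\lambda$ turns \eqref{EqD} into
\begin{equation}\label{EqDu}
(u-\lambda)D(u+\lambda)x_\lambda=g_\lambda(u+\lambda)F(u)x_\lambda .
\end{equation}

\emph{The case $k=0$.} By \eqref{EqDu} and $(**)$, the polynomial $F(u)-F(v)-(u-v)D(u+v)$ is zero. Its part of degree $n$ gives $u^n-v^n=(u-v)(u+v)^{n-1}$. Comparing the coefficients of $u^{n-1}v$, we obtain $n=2$.

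\emph{The case $k=1$.} Write $D(s)=s^nI_p+s^{n-1}D_1+\cdots$ and $g_\lambda(u+\lambda)=u+\gamma_\lambda$. The coefficients of $u^n$ in \eqref{EqDu} give
\[
(D_1-A_1)x_\lambda=\big(\gamma_\lambda-(n-1)\lambda\big)x_\lambda .
\]
A matrix that has all the vectors in \eqref{EqFrame} as eigenvectors is scalar. Hence $D_1-A_1=cI_p$ and $\gamma_\lambda=(n-1)\lambda+c$ for some $c\in\C$. Put
\[
M(u,v):=\big(u+(n-1)v+c\big)F(u)-\big(v+(n-1)u+c\big)F(v)-(u-v)D(u+v).
\]
The coefficients of $u^{n+1}$ and $u^n$ in $M$ vanish, and $M(v,u)=-M(u,v)$. So $M$ has degree less than $n$ in $v$. By \eqref{EqDu} and $(**)$, $M=0$.

Suppose that $n\geq3$. The coefficient of $u^{n-1}v^2$ in $M$ is $-\frac12n(n-3)I_p$, so $n=3$. The coefficient of $u^2v$ is then $2A_1-D_1=A_1-cI_p$, so $A_1=cI_p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmBasis}]
Clearly (b) implies (a).

The implication from (a) to (c): Both statement (c) and the conclusion of Lemma~\ref{LemDegree} are invariant under similarities and real translations of $z$. We may therefore assume that $0$ is certified for $F$, and apply the criterion via Markov parameters.

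If $n=2$, then $S:=\mathbf s_0=A_1$ is positive definite and $\mathbf s_1=SA_2$ is Hermitian. If $n=3$, then $\mathbf s_0=A_1=aI_p$ with $a\in\R$, the matrix $S:=\mathbf s_1=aA_2-A_3$ is positive definite, and $\mathbf s_2=SA_2$ is Hermitian. Hence $SA_3=aSA_2-S^2$ is Hermitian too. In both cases every $SA_k$ is Hermitian, so $S^{1/2}F(z)S^{-1/2}$ has the form stated in (c).

The implication from (c) to (b): We may assume that $F$ itself has that form, so that $F^\vee=F$. In the quadratic case put $D(s):=sI_p+A_1$. Then
\begin{equation}\label{EqConic}
F(u)-F(v)=(u-v)D(u+v).
\end{equation}
In the cubic case put $D(s):=-F(-s-a)$. The second divided difference of $F$ at the points $u$, $v$, $-u-v-a$ is zero, that is,
\begin{equation}\label{EqCusp}
(u+2v+a)F(u)-(v+2u+a)F(v)=(u-v)D(u+v).
\end{equation}
For large $\alpha$, the polynomial $F(z+\alpha)$ is Hurwitz stable and $D(2\alpha)\succ0$. Take $W:=D(2\alpha)^{-1}$. At all but at most one point of the line $u+v=2\alpha$, formula \eqref{EqConic} or \eqref{EqCusp} expresses $WF(u)$ as a linear combination of $WF(v)$ and $I_p$. So $WF(u)$ and $WF(v)$ commute on the whole line, which is \eqref{EqWeight}.
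\end{proof}

The relations \eqref{EqConic} and \eqref{EqCusp} express collinearity on a conic together with a tangent line, and on a cuspidal cubic, respectively. In this respect Theorem~\ref{ThmBasis} resembles the theorem of Graf and Sauer \cite{GS} on hexagonal webs of lines, which is not used in the proof.

\begin{remark}\label{RemGeneric}
General position holds outside a proper algebraic subset of the space of monic polynomials of given size and degree. Hence it also holds for a generic monic $H$ of degree $n$ with Hermitian coefficients. Choose such an $H$ with $H(x)\succ0$ for $x\geq0$. Spectral factorization \cite[Chapter 12]{GLR} gives a monic Hurwitz stable $F$ with
\[
F^\vee(-z)F(z)=H(-z^2).
\]
By Lemma~\ref{LemLine}, the shift $0$ is certified for $F$. The polynomial $F$ is in general position, since its zeros are simple and $F(\lambda)x=0$ implies $H(-\lambda^2)x=0$. Thus in every size $p\geq2$ and degree $n\geq2$, Theorem~\ref{ThmBasis} applies to polynomials that pass the original test.
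\end{remark}

Our last example shows that general position cannot be omitted from Theorem~\ref{ThmBasis}.

\begin{example}
Let $F_j(z)=z^2I_2+zB_j+C_j$ for $j=1,2$, where $B_j$ and $C_j$ are Hermitian. Then $F:=F_1\otimes F_2$ is monic of degree four. By \eqref{EqConic}, it satisfies \eqref{EqWeight} with
\[
W=(2\alpha I_2+B_1)^{-1}\otimes(2\alpha I_2+B_2)^{-1}
\]
for all large $\alpha$. So statement (b) holds for $F$, while (c) fails. Here $\det F=(\det F_1\det F_2)^2$, and every zero of $F$ is multiple.
\end{example}

\end{document}
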